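\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{\mathop{\rm Var}\nolimits}
\newcommand{\Cov}{\mathop{\rm Cov}\nolimits}
\renewcommand{\Re}{\mathop{\rm Re}}
\renewcommand{\Im}{\mathop{\rm Im}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\HH}{\mathbb H}
\newcommand{\one}{\mathbf 1}
\title{Likelihood estimation for the telegraph process observed at arbitrary discrete times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A telegraph process with unknown switching rate $\lambda$ is observed at times $0=t_0<\dots<t_n=T$, with steps $\Delta_i$. For fixed $T$ and equal steps tending to zero, De Gregorio and Iacus proved that their approximated maximum likelihood estimator converges to $N(T)/T$, the estimator based on the whole trajectory. We find the leading term or the limit law of the difference for fixed and growing $T$, and for vanishing, constant and diverging steps. We do the same for the exact maximum likelihood estimator, after proving that the exact likelihood is log-concave. Under high frequency sampling with $T\to\infty$, the first estimator recovers the integer $N(T)$ if and only if $\sum\Delta_i^2\to0$, the second if and only if $\sum\Delta_i^3\to0$, and no estimator does better. Both satisfy a Berry--Esseen bound of optimal order, with one constant for all grids and all $\lambda>0$. The exact estimator is efficient whenever consistent estimation is possible, and the approximated one has efficiency at least $2\sqrt2-2$ on every grid.
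\\\\
\noindent{\bf key words:} telegraph process, discrete observations, exact likelihood, asymptotic efficiency, Berry--Esseen bound.
\end{abstract}

\section{Introduction}
The simplest random motion with finite velocity is the telegraph process of Goldstein (1951) and Kac (1974). A particle travels along the line at speed $v$ and turns back at each event of a Poisson process $N(t)$ of rate $\lambda>0$. Its position is
\begin{equation}\label{def}
X(t)=\int_0^tV(u)\,{\rm d}u,\qquad V(t)=V(0)(-1)^{N(t)},
\end{equation}
where $V(0)$ is uniform on $\{v,-v\}$ and independent of the Poisson process.

The law of the motion is explicit (see Orsingher, 1990, and Kolesnik and Ratanov, 2013). With probability $e^{-\lambda t}$ there is no switch and $X(t)=V(0)t$. For $|y|<vt$ put $s=\sqrt{t^2-y^2/v^2}$ and $a=\sqrt{(vt+y)/(vt-y)}$. The joint density of $(X(t),V(t))$ given $V(0)$ is
\begin{equation}\label{kernel}
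\frac{\lambda e^{-\lambda t}}{2v}
\begin{pmatrix}aI_1(\lambda s)&I_0(\lambda s)\\ I_0(\lambda s)&a^{-1}I_1(\lambda s)\end{pmatrix},
\qquad I_\nu(z)=\sum_{k\ge0}\frac{(z/2)^{2k+\nu}}{k!\,(k+\nu)!}.
\end{equation}
Rows correspond to $V(0)=v,-v$ and columns to $V(t)=v,-v$. The term in $\lambda^ke^{-\lambda t}$ is the contribution of the event $\{N(t)=k\}$.

If the trajectory is known on $[0,T]$, the maximum likelihood estimator of $\lambda$ is $N(T)/T$. For positions recorded with step $\Delta=T/n$, De Gregorio and Iacus (2008) multiplied the marginal densities of the increments and called the maximizer of the product $\hat\lambda_n$. Their main theorem (Theorem 2.1 of the arXiv version) states that
\begin{equation}\label{DGI}
\hat\lambda_n\to N(T)/T\qquad\text{as $\Delta\to0$ with $T$ fixed.}
\end{equation}
Iacus and Yoshida (2009) let $\Delta\to0$ and $T\to\infty$. They noticed that the absolute increments are independent, and they built an efficient estimator for that scheme from the number of intervals without switches. To our knowledge this is the strongest earlier result for the model. It does not cover $\hat\lambda_n$ or steps that do not vanish.

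More is known for related models. De Gregorio (2007) considers planar random flights. Duval and Hoffmann (2011) study efficiency at small, intermediate and large equal steps for a compound Poisson process, whose increments are independent; we borrow their point of view across time scales. Khasminskii and Kutoyants (2018) and Cheng (2026) treat switching processes hidden in Brownian noise, observed continuously or at high frequency. Exact filters and likelihoods based on kernels like \eqref{kernel} appear in B\"auerle {\it et al} (2014) and Pozdnyakov {\it et al} (2018). The general theory of Bickel {\it et al} (1998) concerns a fixed hidden Markov model, and hence a fixed step.

The aim of this paper is to make \eqref{DGI} sharp and to remove its restrictions on the sampling scheme. We study $\hat\lambda_n$ together with the exact maximum likelihood estimator $\lambda_n^*$. Theorem \ref{th:main} gives the distance of each from $N(T)/T$. For example, if $T\to\infty$, the mesh tends to zero and $n_k$ is the number of sampling intervals with exactly $k$ switches, then to leading order
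$$
N(T)-T\hat\lambda_n\approx n_2-\E n_2,\qquad N(T)-T\lambda_n^*\approx 2(n_3-\E n_3).
$$
Theorem \ref{th:opt} shows that no estimator can avoid the second error. Theorem \ref{th:BE} gives the distance from $\lambda$ itself, through a normal approximation that holds for every $n$, every grid and every $\lambda$. The proofs rest on the fact that the exact likelihood has no zeros in the half-plane $\Re\lambda>0$.

The plan of the paper is the following. Section \ref{sec2} presents the two likelihood functions and proves their log-concavity. Section \ref{sec3} contains the normal approximation and the comparison of efficiencies. Section \ref{sec4} deals with the distance from $N(T)/T$.

\section{The scheme of observation and the likelihood}\label{sec2}
The speed $v$ is known, and we observe $X_i=X(t_i)$ on a deterministic grid $0=t_0<\dots<t_n=T$. In limit statements the grid depends on $n$. The letter $C$ denotes absolute constants. We write $N=N(T)$ and
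$$
\Delta_i=t_i-t_{i-1},\quad \eta_i=X_i-X_{i-1},\quad N_i=N(t_i)-N(t_{i-1}),
$$
$$
s_i=\sqrt{\Delta_i^2-\eta_i^2/v^2},\quad \theta_i=\lambda\Delta_i,\quad z_i=\lambda s_i .
$$
Let $\chi_i$ be the indicator of $\{s_i>0\}$, which almost surely coincides with $\{N_i\ge1\}$. The role of the sample size will be played by $m$, where
$$
n^+=\sum_i\chi_i,\qquad m_i=1-e^{-\theta_i},\qquad m=\E n^+=\sum_im_i .
$$

Put $\xi_i=v\eta_i/V(t_{i-1})$. The pairs $\omega_i=(\xi_i,N_i)$ depend on disjoint pieces of the Poisson process, so they are independent. Let $\varepsilon_i$ be the indicator of $\{N_i\in\{2,4,\dots\}\}$. We use three $\sigma$-fields,
$$
\cA=\sigma(|\eta_i|,\,i\le n)\ \subset\ \cF=\sigma(X_i,\,i\le n)\ \subset\ \cG=\sigma(V(0),\xi_i,\varepsilon_i,\,i\le n).
$$
The last one corresponds to observing both position and velocity on the grid.

\subsection{The exact and the approximated likelihood function}
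Let $r(z)=I_1(z)/I_0(z)$. If $\chi_i=1$, introduce a variable $r_i$ and set
$$
M_i=\begin{pmatrix}a_ir_i&1\\1&r_i/a_i\end{pmatrix},\qquad a_i=\sqrt{\frac{v\Delta_i+\eta_i}{v\Delta_i-\eta_i}} .
$$
Set $M_i={\rm diag}(1,0)$ if $\eta_i=v\Delta_i$, and $M_i={\rm diag}(0,1)$ if $\eta_i=-v\Delta_i$. With $\one=(1,1)^\top$, define the polynomials
$$
Z_n^*=\one^\top M_1\cdots M_n\one,\qquad
Z_n=\prod_i\one^\top M_i\one=\prod_{\chi_i=1}2\Big(1+\frac{r_i\Delta_i}{s_i}\Big).
$$
By \eqref{kernel} and the Markov property of $(X,V)$, the exact likelihood $L_n^*$ is, up to a factor free of $\lambda$,
\begin{equation}\label{lik}
L(\lambda)=e^{-\lambda T}\Big\{\prod_{\chi_i=1}\lambda I_0(\lambda s_i)\Big\}\;Z\big|_{r_i=r(\lambda s_i)}
\end{equation}
with $Z=Z_n^*$. Taking $Z=Z_n$ gives the approximated likelihood $L_n$ of De Gregorio and Iacus. The $\eta_i$ are symmetric and the $|\eta_i|$ are independent, so $L_n$ is the true likelihood of the reduced data $\cA$.

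We denote the maximizers of $L_n$ and $L_n^*$ over $[0,\infty)$ by $\hat\lambda_n$ and $\lambda_n^*$, and we put
$$
J_n=\Var\E(N|\cA),\qquad J_n^*=\Var\E(N|\cF).
$$
Most arguments apply to both cases. We then write $(\cO,Z,L,\check\lambda,J)$ for either $(\cA,Z_n,L_n,\hat\lambda_n,J_n)$ or $(\cF,Z_n^*,L_n^*,\lambda_n^*,J_n^*)$.

The function $e^{\lambda T}L(\lambda)$ is a power series whose $k$-th term is proportional to $P_\lambda(N=k|\cO)$. Differentiation gives the usual missing data identities (see Louis, 1982),
\begin{align}
S(\lambda)&:=\lambda\,\partial_\lambda\log L=\E_\lambda(N|\cO)-\lambda T,\qquad
\lambda\,\partial_\lambda\E_\lambda(N|\cO)=\Var_\lambda(N|\cO),\label{score}\\
H(\lambda)&:=-\lambda^2\partial_\lambda^2\log L=\E_\lambda(N|\cO)-\Var_\lambda(N|\cO).\label{hess}
\end{align}
Since $\E N=\Var N=\lambda T$, we have $\E S=0$ and $\E S^2=\E H=J\le\lambda T$. Thus $J/\lambda^2$ is the Fisher information.

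Let $\HH=\{z:\Re z>0\}$. The zeros of $I_0$ are the points $\pm{\rm i}j_k$, with $j_k>0$, and the product formula for $I_0$ gives
$$r(z)=\sum_k\big\{(z-{\rm i}j_k)^{-1}+(z+{\rm i}j_k)^{-1}\big\}$$
(Watson, 1944, \S15.41). Hence $r(\HH)\subset\HH$, which suggests letting the $r_i$ vary freely in $\HH$. Deducing decay of dependence from the absence of zeros, as in (iii) below, is a classical idea in statistical mechanics (see Penrose and Lebowitz, 1974).

\begin{lemma}\label{lem:Z}
The polynomial $Z$ is a function of the pairs $(\omega_i,r_i)$. For $r_i\in\HH$ it has the following properties.
\begin{itemize}
\item[(i)] $Z\ne0$. The branch of $\log Z$ which is real for positive $r_i$ satisfies $|\Im\log Z|\le2\pi n^+$.
\item[(ii)] Replacing one pair $(\omega_j,r_j)$ changes $\Im\log Z$ by less than $4\pi$.
\item[(iii)] If $\Psi$ is the mixed second difference of $\log Z$ under replacements of the pairs $j<k$, then
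$$
|\Im\Psi|\le32\prod_{j<l<k}\chi_l\Big|\frac{1-r_l}{1+r_l}\Big|.
$$
\end{itemize}
\end{lemma}
\textbf{Proof.} For $Z_n$ each factor lies in $\HH$ and $\Psi=0$, so we consider $Z_n^*$. Let $Q$ be the matrix that swaps the two coordinates. Changing the sign of $\eta_i$ turns $M_i$ into $QM_iQ$, and $Q\one=\one$. Therefore $Z_n^*=\one^\top A_1\cdots A_n\one$, where $A_i$ is $M_i$ computed at $\xi_i$ and multiplied on the right by $Q^{N_i}$. The matrix $A_i$ depends only on $(\omega_i,r_i)$ and has one of the forms
$$
\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
\begin{pmatrix}ar_i&1\\1&r_i/a\end{pmatrix},\qquad
\begin{pmatrix}1&ar_i\\r_i/a&1\end{pmatrix},\qquad a>0 .
$$
This family is closed under transposition. For $\varphi\in\HH\cup\{0\}$,
$$
\Re\big\{(1+\varphi r_i/a)\overline{(ar_i+\varphi)}\big\}=(a+|\varphi|^2/a)\Re r_i+(1+|r_i|^2)\Re\varphi>0 .
$$
Moreover, a product of two elements of $\HH\cup\{0\}$ is never a negative number. Hence $(1,\varphi)A_i=\gamma\,(1,\tilde\varphi)$ with $\tilde\varphi\in\HH\cup\{0\}$ and $\gamma\notin(-\infty,0]$, and $\gamma=1$ if $\chi_i=0$. Iterating from the left up to $A_j$, and from the right down to $A_{j+1}$, we obtain
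$$
Z_n^*=\gamma_1\cdots\gamma_j\,(1+\varphi_j\varphi_j')\,\gamma'_{j+1}\cdots\gamma'_n,\qquad\varphi_j,\varphi_j'\in\HH\cup\{0\}.
$$
No factor lies in $(-\infty,0]$, so $\log Z_n^*$ is the sum of their principal logarithms. At most $n^++1$ factors differ from one, and $Z_n^*=1$ if $n^+=0$. This proves (i). Only $\gamma_j$ and $1+\varphi_j\varphi_j'$ depend on the $j$-th pair, which proves (ii).

For (iii), suppose that $\chi_l=0$ or $r_l=1$ for some $j<l<k$. Then $A_l$ has rank one, and $Z_n^*$ splits into a factor free of the $k$-th pair and a factor free of the $j$-th pair. Both are zero-free and are positive at positive arguments, so $\Psi=0$. We may thus assume that all these $\chi_l$ equal one, and regard $\Psi$ as a holomorphic function of the variables $q_l=(1-r_l)/(1+r_l)$ in the unit polydisc. By (ii), $|\Im\Psi|<8\pi$. Hence $\tanh(\Psi/32)$ has modulus less than one, and it vanishes when any $q_l$ does. The Schwarz lemma, applied to one variable after another, gives $|\tanh(\Psi/32)|\le\prod|q_l|$. We conclude by the inequality $|\Im{\rm artanh}\,q|\le\arctan|q|\le|q|$.
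\hfill$\square$

\subsection{Uniqueness of the estimators}
For $z>0$ define
$$
x=z\,r(z),\qquad w=z/r(z),\qquad d=z\,r'(z)/r(z),\qquad\alpha=1-xd,\qquad\beta=wd .
$$
A subscript $i$ means evaluation at $z_i$, by continuity if $z_i=0$.

\begin{lemma}\label{lem:bessel}
We have $w=1+x+d$, $0<d\le1$, and
$$
\max(\tfrac14,d^2)\le\alpha\le1,\qquad\max(\tfrac12,2d^2)\le\beta\le2 .
$$
\end{lemma}
\textbf{Proof.} The relations $I_0'=I_1$ and $I_1'=I_0-I_1/z$ give $r'=1-r/z-r^2$, that is, $w=1+x+d$. With $D=z\,{\rm d}/{\rm d}z$ we have $Dx=x(1+d)$ and $Dw=w(1-d)$, whence
$$
Dd=1-d^2-2xd,\qquad D(xd)=x(1+d-2xd).
$$
Also $x\to0$ and $d\to1$ as $z\to0$. We use repeatedly that a function which starts at or below a level, and decreases wherever it exceeds that level, never exceeds it.

Since $Dd=1$ at a zero of $d$, there is no first zero and $d>0$. Since $Dd<0$ where $d>1$, we have $d\le1$. The function $g=xd+d^2-1$ starts at zero and satisfies $Dg=-x(1-d)-2(x+d)g$, so $xd\le1-d^2$. If $xd>3/4$, then $d<1/2$ and $D(xd)<0$; thus $xd\le3/4$. If $d+xd<1/2$, then $Dd$ and $D(xd)$ are both positive; thus $d+xd\ge1/2$. The bounds now follow from $\alpha=1-xd$ and $\beta=d+d^2+xd$.
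\hfill$\square$

\medskip
Given $\cG$, the $N_i$ are independent, with laws read from the series in \eqref{kernel}. If $\chi_i=1$ and $\varepsilon_i=0$, the series is that of $zI_0(z)$, which gives mean $1+x_i$ and variance $x_i(1+d_i)$. If $\varepsilon_i=1$, it is that of $zI_1(z)$, which gives mean $w_i$ and variance $w_i(1-d_i)$. The mean minus the variance equals $\alpha_i$ in the first case and $\beta_i$ in the second. With $p_i=P(\varepsilon_i=1|\cO)$, we obtain
\begin{gather}
\E(N|\cO)=\sum_i\chi_i(1+x_i+d_ip_i),\label{mean}\\
H=K-\Var\Big(\sum_id_i\varepsilon_i\Big|\cO\Big),\qquad K=\sum_i\chi_i\{(1-p_i)\alpha_i+p_i\beta_i\}.\label{HK}
\end{gather}
Since $w$ is the mean of a variable not smaller than $2$, we have $w\ge2$. Also $w>x$. Therefore
\begin{equation}\label{small}
r(z)\le\min(1,z/2),\qquad1-d\le x\le z^2/2 .
\end{equation}
Given $\cA$, the $\varepsilon_i$ are independent, and on $\{\chi_i=1\}$
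\begin{equation}\label{pA}
P(\varepsilon_i=1|\cA)=\frac{\theta_i\,r(z_i)/z_i}{1+\theta_i\,r(z_i)/z_i}\le\frac{\theta_i}2 .
\end{equation}

De Gregorio and Iacus proved that $\log L_n$ is concave. The next theorem makes this quantitative and extends it to the exact likelihood.

\begin{theorem}\label{th:conc}
For both likelihoods, every grid and every $\lambda>0$,
\begin{equation}\label{conc}
\frac{n^+}{7}\le-\lambda^2\frac{\partial^2}{\partial\lambda^2}\log L(\lambda)\le2n^+,\qquad\frac m7\le J\le2m .
\end{equation}
The maximizer $\check\lambda$ exists and is unique almost surely. It is zero if $n^+=0$, and otherwise it is the positive solution of $T\check\lambda=\E_{\check\lambda}(N|\cO)$.
\end{theorem}
\textbf{Proof.} We first show that
\begin{equation}\label{infl}
\sum_{j\ne i}|\Cov(\varepsilon_i,\varepsilon_j|\cO)|\le p_i(1-p_i).
\end{equation}
The argument is the one used by Alimohammadi {\it et al} (2021) for sector-stable polynomials. We may assume $0<p_i<1$. The polynomial $Z$ is affine in each $r_j$. At $r_j=r(z_j)$, its monomials divided by $Z$ are the conditional probabilities of the possible values of $(\varepsilon_j)$.

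Write $Z=Z^{(0)}+r_iZ^{(1)}$, choose signs $\sigma_j$, and substitute $r_j=r(z_j)e^{\sigma_jt}$ for $j\ne i$, where $|\Im t|<\pi/2$. By Lemma \ref{lem:Z}(i), the meromorphic function $f(t)=Z^{(0)}/Z^{(1)}$ omits the open left half-plane. So it has no poles and, since $f(0)>0$, it takes values in $\HH$. Then $\log\{f(t)/f(0)\}$ maps the strip into itself and fixes zero. By the Schwarz lemma its derivative at zero has modulus at most one. This derivative equals
$$
\sum_{j\ne i}\sigma_j\{\E(\varepsilon_j|\cO,\varepsilon_i=0)-\E(\varepsilon_j|\cO,\varepsilon_i=1)\}
=-\sum_{j\ne i}\sigma_j\frac{\Cov(\varepsilon_i,\varepsilon_j|\cO)}{p_i(1-p_i)},
$$
and \eqref{infl} follows.

By \eqref{infl} and $2d_id_j\le d_i^2+d_j^2$, the variance in \eqref{HK} is at most $2\sum d_i^2p_i(1-p_i)$. Lemma \ref{lem:bessel} gives $(1-p)\alpha+p\beta\ge(1+p)d^2$, and
$$1+p-(3+2\sqrt2)p(1-p)=\{1-(1+\sqrt2)p\}^2\ge0.$$
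Hence
\begin{equation}\label{key}
\sum_id_i^2p_i(1-p_i)\le(3-2\sqrt2)K .
\end{equation}
Thus $(4\sqrt2-5)K\le H\le K$. Since $n^+/4\le K\le2n^+$ and $4\sqrt2-5>4/7$, we get \eqref{conc}.

If $n^+=0$, then $L$ is proportional to $e^{-\lambda T}$. Otherwise $L(0)=0$, and $\log L(\lambda)=-\lambda(T-\sum s_i)+O(\log\lambda)$ as $\lambda\to\infty$, where $\sum s_i<T$ almost surely. Strict concavity and \eqref{score} complete the proof.
\hfill$\square$

\section{Parametric estimation on an arbitrary grid}\label{sec3}
\subsection{A normal approximation for the estimators}
Let $(\omega_i')$ be an independent copy of $\omega=(\omega_i)$. For a function $W$ of $\omega$, let $\nabla_jW$ be $W$ minus its value after $\omega_j$ is replaced by $\omega_j'$. The standard normal distribution function is denoted by $\Phi$.

The following lemma is an instance of the form of Stein's method due to Chatterjee (2008). That method was carried over to the Kolmogorov distance by Lachi\`eze-Rey and Peccati (2017) and by Shao and Zhang (2025), whose monotonicity argument we use.

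\begin{lemma}\label{lem:stein}
Let $\zeta_j=\zeta_j(\omega_j)\ge0$ and $\rho_j=\rho_j(\omega_j)\in[0,1]$ satisfy $\E(\zeta_j^2+\zeta_j^4)\le Cm_j$ and $\E\rho_j\le\rho$, for an absolute constant $\rho\in(0,1)$. Put $\zeta'_j=\zeta_j(\omega_j')$, and suppose that
\begin{equation}\label{diff}
|\nabla_jW|\le C(\zeta_j+\zeta_j'),\qquad|\nabla_j\nabla_kW|\le C\prod_{j<l<k}\rho_l\quad(j<k).
\end{equation}
Then $\sigma^2=\Var W\le Cm$ and, if $\sigma>0$,
$$
\sup_t|P(W-\E W\le t\sigma)-\Phi(t)|\le C\sqrt m/\sigma^2 .
$$
\end{lemma}
\textbf{Proof.} The Efron--Stein inequality gives $\sigma^2\le\frac12\sum\E(\nabla_jW)^2\le Cm$. Assume $\E W=0$ and put
$$
Y_j=\E(\nabla_jW|\omega_1,\dots,\omega_j,\omega_j'),\quad\Gamma=\frac12\sum_jY_j\nabla_jW,\quad\Gamma'=\sum_j|Y_j|\nabla_jW .
$$
Interchanging $\omega_j$ and $\omega_j'$ reverses the signs of $Y_j$ and $\nabla_jW$, and turns $W$ into $W-\nabla_jW$. So $\E\Gamma'=0$. Since $W=\sum\E(Y_j|\omega)$, the same interchange gives, for Lipschitz $f$,
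$$
\E\{Wf(W)\}=\frac12\sum_j\E\big[Y_j\{f(W)-f(W-\nabla_jW)\}\big].
$$
In particular $\E\Gamma=\sigma^2$.

We claim that the supremum in the statement is at most
\begin{equation}\label{steinb}
\big(\sqrt{\Var\Gamma}+2\sqrt{\Var\Gamma'}\big)/\sigma^2 .
\end{equation}
To prove this we may rescale to $\sigma=1$. Let $f$ be the bounded solution of $f'(y)-yf(y)=1_{\{y\le t\}}-\Phi(t)$. Then $|f'|\le1$, and $yf(y)$ is increasing and bounded by one in modulus (Chen {\it et al}, 2011, Lemma 2.3). We have
$$
P(W\le t)-\Phi(t)=\E\{f'(W)(1-\Gamma)\}+\frac12\sum_j\E\Big[Y_j\int_0^{\nabla_jW}\{f'(W)-f'(W-u)\}{\rm d}u\Big].
$$
The first term is at most $\sqrt{\Var\Gamma}$ in modulus. Up to a constant, $f'$ is the difference of the nondecreasing functions $yf(y)$ and $1_{\{y>t\}}$. If $g$ is either of them,
$$
0\le\int_0^{\nabla_jW}\{g(W)-g(W-u)\}{\rm d}u\le\nabla_jW\,\{g(W)-g(W-\nabla_jW)\}.
$$
By the interchange again, the contribution of $g$ is at most $\E\{\Gamma'g(W)\}\le\sqrt{\Var\Gamma'}$ in modulus. This proves \eqref{steinb}.

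Now resample the pair $(\omega_k,\omega_k')$. Both $|Y_j|$ and $|\nabla_jW|$ are at most $C(\zeta_j+\zeta_j')$. For $j\ne k$, each of $Y_j$ and $\nabla_jW$ changes by at most $C$ times the product of the $\rho_l$ with $l$ strictly between $j$ and $k$. (If $k>j$, then $Y_j$ does not change.) By independence, the $j$-th summand of $\Gamma$ or $\Gamma'$ changes by at most $C\sqrt{m_j}\,\rho^{|j-k|/2}$ in $L^2$. The fourth moment bound gives the same estimate for $j=k$. By the Efron--Stein and Cauchy--Schwarz inequalities,
$$
\Var\Gamma+\Var\Gamma'\le C\sum_k\Big(\sum_j\sqrt{m_j}\,\rho^{|j-k|/2}\Big)^2\le Cm .
$$
\hfill$\square$

\medskip
Let $\lambda$ be the true value and put $\Lambda(h)=\log\{L(\lambda(1+h))/L(\lambda)\}$, so that $\Lambda'(0)=S$ and $\Lambda''(0)=-H$.

\begin{lemma}\label{lem:ver}
For real $|h|\le1/2$, the variables $\Lambda'(h)$ and $\Lambda''(h)$ satisfy the assumptions of Lemma \ref{lem:stein} with $\zeta_j=\chi_j+\theta_j-z_j$. Moreover $|\Lambda'''(h)|\le Cn^+$.
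\end{lemma}
\textbf{Proof.} We have $0\le\theta_j-z_j\le\theta_j\{\eta_j/(v\Delta_j)\}^2$. By \eqref{def}, for integers $k\ge1$,
\begin{equation}\label{mom}
\E(\theta_j-z_j)^k\le\theta_j^k(2k)!\!\int_{0<u_1<\dots<u_{2k}<1}\prod_{l=1}^ke^{-2\theta_j(u_{2l}-u_{2l-1})}{\rm d}u\le\frac{(2k)!}{2^kk!}.
\end{equation}
The left side is also at most $\theta_j^k$. Since $\min(1,\theta_j)\le2m_j$, the moment condition on $\zeta_j$ holds.

Let $\ell(z)=\log\{ze^{-z}I_0(z)\}$ on $\HH$. By \eqref{lik},
\begin{gather*}
\Lambda(h)=-h\sum_i(\theta_i-z_i)+G(h)-G(0),\\
G(h)=\sum_{\chi_i=1}\ell((1+h)z_i)+\log Z\big|_{r_i=r((1+h)z_i)} .
\end{gather*}
The function $G$ is holomorphic for complex $|h|<1$. If $|h|\le2/3$, the points $(1+h)z_i$ lie in the sector $|\arg z|\le\pi/4$. In that sector $\sqrt{2\pi z}\,e^{-z}I_\nu(z)\to1$ uniformly as $z\to\infty$ (Watson, 1944, \S7.23), while $\ell(z)=\log z+o(1)$ as $z\to0$. So $\Im\ell$ is bounded in the sector, and $r(z)\to1$ there as $z\to\infty$. Put
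$$
\rho_l=\chi_l\sup_{|h|\le2/3}\Big|\frac{1-r((1+h)z_l)}{1+r((1+h)z_l)}\Big| .
$$
As $r(\HH)\subset\HH$, there is an absolute $\rho_0<1$ such that $\rho_l\le\rho_0$ whenever $\chi_l=0$ or $z_l\ge2$. If $\theta_l\le4$, the first event has probability at least $e^{-4}$. If $\theta_l>4$, the second has probability at least $1/2$, by \eqref{mom} with $k=1$. Hence $\E\rho_l\le1-e^{-4}(1-\rho_0)$.

Note that $\omega_j=\omega_j'$ when $\chi_j=\chi_j'=0$. For $|h|\le2/3$, Lemma \ref{lem:Z} therefore gives
$$
|\Im G|\le Cn^+,\qquad|\Im\nabla_jG|\le C(\chi_j+\chi_j'),\qquad|\Im\nabla_j\nabla_kG|\le32\prod_{j<l<k}\rho_l .
$$
By the Schwarz integral formula, a bound $B$ on the imaginary part of a holomorphic function on $|h|\le2/3$ implies the bound $CB$ on its first three derivatives on $|h|\le1/2$. This yields \eqref{diff} and the bound on $\Lambda'''$.
\hfill$\square$

\begin{theorem}\label{th:BE}
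The following statements hold for both estimators.
\begin{itemize}
\item[(i)] There is an absolute constant $C$ such that, for every $n$, every grid and every $\lambda>0$,
\begin{equation}\label{BE}
\sup_t\Big|P_\lambda\Big\{\sqrt J\Big(\frac{\check\lambda}\lambda-1\Big)\le t\Big\}-\Phi(t)\Big|\le\frac C{\sqrt m}.
\end{equation}
\item[(ii)] If $m\to\infty$, then $S/\sqrt J\stackrel d\to\mathcal N(0,1)$ and, uniformly for bounded $u$,
$$
\Lambda\Big(\frac u{\sqrt J}\Big)=u\frac S{\sqrt J}-\frac{u^2}2+o_P(1),\qquad
\sqrt J\Big(\frac{\check\lambda}\lambda-1\Big)=\frac S{\sqrt J}+o_P(1).
$$
In particular, the experiment generated by $X_1,\dots,X_n$ is locally asymptotically normal, and $\lambda_n^*$ is efficient in the sense of H\'ajek and Le Cam.
\item[(iii)] If $m\not\to\infty$, no estimator is consistent at both $\lambda$ and $2\lambda$.
\end{itemize}
\end{theorem}
\textbf{Proof.} (i) By concavity, $\{\check\lambda\le\lambda(1+h)\}=\{\Lambda'(h)\le0\}$. For $|h|\le1/2$, Lemmas \ref{lem:stein} and \ref{lem:ver} give $\Var\Lambda''(h)\le Cm$ and $\E|\Lambda'''(h)|\le Cm$. By Taylor's formula and Minkowski's inequality,
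$$
|\E\Lambda'(h)+hJ|\le Ch^2m,\qquad\big|\sqrt{\Var\Lambda'(h)}-\sqrt J\big|\le C|h|\sqrt m .
$$
Recall that $J\ge m/7$, and put $t=h\sqrt J$. There is an absolute $h_0>0$ such that, for $|h|\le h_0$,
$$
\Var\Lambda'(h)\ge\frac J4,\qquad-\frac{\E\Lambda'(h)}{\sqrt{\Var\Lambda'(h)}}=t(1+\delta),\qquad|\delta|\le C|h|\le\frac12 .
$$
By Lemma \ref{lem:stein}, $P\{\Lambda'(h)\le0\}$ is within $C/\sqrt m$ of $\Phi(t(1+\delta))$. Furthermore,
$$|\Phi(t(1+\delta))-\Phi(t)|\le Ct^2e^{-t^2/8}/\sqrt m\le C/\sqrt m.$$
This proves \eqref{BE} for $|t|\le h_0\sqrt J$. The other values of $t$ follow by monotonicity, because $\Phi(-h_0\sqrt J)\le C/\sqrt m$.

(ii) The limit of $S/\sqrt J$ is given by Lemma \ref{lem:stein}. Since $\Var H\le Cm$, we have, uniformly for bounded $u$,
$$
\Big|\frac{\Lambda'(u/\sqrt J)}{\sqrt J}-\frac S{\sqrt J}+u\Big|\le|u|\frac{|H-J|}J+\frac{Cu^2n^+}{J^{3/2}}=O_P(m^{-1/2}).
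$$
Integration gives the first expansion. Evaluation at $u=\sqrt J(\check\lambda/\lambda-1)$, which is tight by (i), gives the second. For $\cO=\cF$ the two expansions are the standard criterion for efficiency (see van der Vaart, 1998, Chapter 8).

(iii) By \eqref{conc}, $-\Lambda''(h)\le2n^+$ for $h\ge0$. The Kullback--Leibler divergence between the laws of the data under $\lambda$ and $2\lambda$ is therefore $-\E\Lambda(1)\le m$. Along a subsequence on which it is bounded, no test can separate the two laws with vanishing errors.
\hfill$\square$

\medskip
The order $m^{-1/2}$ in \eqref{BE} cannot be improved. Fix $\lambda T\ge1$ and let the mesh tend to zero. Then $m\to\lambda T$, and $\check\lambda\to N/T$ by Theorem \ref{th:main}(i) below. The lower limit of the left side of \eqref{BE} is at least half the largest atom of $N$, which is of order $(\lambda T)^{-1/2}$.

\subsection{Efficiency of the approximated likelihood}
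By Theorem \ref{th:BE}, the efficiency of $\hat\lambda_n$ is measured by $J_n/J_n^*$.

\begin{theorem}\label{th:eff}
For every grid and every $\lambda>0$,
$$
0.828<2\sqrt2-2\le J_n/J_n^*\le1 .
$$
For equal steps $\Delta=T/n$ and $m\to\infty$, the ratio tends to one if and only if $\lambda\Delta$ has no limit point in $(0,\infty)$.
\end{theorem}
\textbf{Proof.} Take $\cO=\cA$ in \eqref{HK}. We have
$$\E K=\lambda T-\E\Var(N|\cG)=\Var\E(N|\cG)\ge J_n^*\ge J_n.$$
The $\varepsilon_i$ are independent given $\cA$, so $J_n=\E K-\sum\psi(\theta_i)$, where $\psi(\theta_i)=\E\{d_i^2p_i(1-p_i)\}$. The first claim now follows from \eqref{key}.

Let all $\theta_i$ equal $\theta$. If $\chi_{i-1}=\chi_{i+1}=0$, the positions reveal $V(t_{i-1})$ and $V(t_i)$, and hence $\varepsilon_i$. Adding these $\varepsilon_i$ to $\cA$ gives a $\sigma$-field contained in $\cF$, and changes the conditional mean of $N$ by
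$$\sum_{i=2}^{n-1}(1-\chi_{i-1})(1-\chi_{i+1})d_i(\varepsilon_i-p_i).$$
Consequently
$$
(n-2)e^{-2\theta}\psi(\theta)\le J_n^*-J_n\le n\psi(\theta).
$$
The function $\psi$ is positive and continuous, and $\psi(\theta)\le P(N_1\ge2)\le\theta^2/2$. As $\theta\to\infty$, we have $z_1\to\infty$ in probability by \eqref{mom}, and $d\le\min(1,1/x)$, so $\psi(\theta)\to0$. Since $J_n^*$ is of exact order $n\min(1,\theta)$, the second claim follows.
\hfill$\square$

\section{Comparison with the continuous time estimator}\label{sec4}
We can now prove the sharp form of \eqref{DGI}. Put $\Delta_*=\max\Delta_i$, $\theta_*=\lambda\Delta_*$ and
$$
n_k=\#\{i:N_i=k\},\qquad\kappa_k=\E n_k=\sum_ie^{-\theta_i}\frac{\theta_i^k}{k!}.
$$

\begin{theorem}\label{th:main}
\begin{itemize}
\item[(i)] If $T$ is fixed and $\Delta_*\to0$, then almost surely
$$
\hat\lambda_n-\frac NT=\frac N{2T^2}\sum_i\chi_i\Delta_i+O(\Delta_*^2),\qquad
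\lambda_n^*-\frac NT=\frac{N^2}{2T^3}\sum_is_i^2+O(\Delta_*^4).
$$
\item[(ii)] If $T\to\infty$ and $\Delta_*\to0$, at any relative speed, then
\begin{align}
N-T\hat\lambda_n&=n_2-\kappa_2+o_P(1+\sqrt{\kappa_2}),\label{exp2}\\
N-T\lambda_n^*&=2(n_3-\kappa_3)+o_P(1+\sqrt{\kappa_3}).\label{exp3}
\end{align}
\item[(iii)] If the steps are equal and bounded away from zero, possibly diverging, and $n\to\infty$, then for both estimators
$$
\Big(\frac{\lambda^2}J-\frac\lambda T\Big)^{-1/2}\Big(\check\lambda-\frac NT\Big)\stackrel d\to\mathcal N(0,1).
$$
\end{itemize}
\end{theorem}
\textbf{Proof.} (i) The case $N=0$ is trivial. Otherwise, for large $n$ each switch is alone in its interval, and both neighbouring intervals exist and contain no switch. By \eqref{mean} the likelihood equation reads
$$
T\check\lambda=N+\sum_i\chi_i(x_i+d_ip_i),
$$
where the right side is evaluated at $\check\lambda$. For $\cO=\cF$ the neighbours reveal that $p_i=0$. For $\cO=\cA$, $p_i$ is given by \eqref{pA}. In both cases \eqref{small} gives $0\le T\check\lambda-N\le\frac32N\check\lambda\Delta_*$, so $\check\lambda$ is bounded. Now
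$$x_i=\check\lambda^2s_i^2/2+O(\Delta_*^4),\qquad d_i=1+O(\Delta_*^2),$$
and \eqref{pA} equals $\check\lambda\Delta_i/2+O(\Delta_*^2)$. Hence $\hat\lambda_n=N/T+O(\Delta_*)$ and $\lambda_n^*=N/T+O(\Delta_*^2)$. Substituting these in the right side gives the claim.

\medskip
(ii) We first show that, whenever $\theta_*\le1/2$,
\begin{align}
\E\{N-\E(N|\cA)-(n_2-\kappa_2)\}^2&\le C\theta_*\kappa_2,\label{L2a}\\
\E\{N-\E(N|\cF)-2(n_3-\kappa_3)\}^2&\le C(\theta_*\kappa_3+\theta_*^2).\label{L2b}
\end{align}
Write $N_i=\chi_i+1_{\{N_i=2\}}+e_i$, where $0\le e_i\le N_i1_{\{N_i\ge3\}}$, so that $\E e_i^2\le C\theta_i^3$. The variable inside the braces in \eqref{L2a} is the sum of the independent centred terms
$$e_i-\E(e_i|\cA)-\{P(N_i=2|\cA)-P(N_i=2)\}.$$
By \eqref{pA}, $P(N_i=2|\cA)\le\chi_i\theta_i/2$. Each term thus has variance at most $C\theta_i^3$, which gives \eqref{L2a}.

Similarly, $N_i=\chi_i+\varepsilon_i+2\cdot1_{\{N_i=3\}}+e_i'$ with $0\le e_i'\le N_i1_{\{N_i\ge4\}}$. The variables
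\begin{equation}\label{bi}
b_i=P(N_i=3|\cG)=\chi_i(1-\varepsilon_i)\frac{z_i^2}{4I_0(z_i)}\le\chi_i\frac{\theta_i^2}4
\end{equation}
are independent, and $\Var b_i\le\theta_i^5$. The same argument gives
$$
\E\{N-\E(N|\cG)-2(n_3-\kappa_3)\}^2\le C\sum_i\theta_i^4 .
$$
It remains to bound
\begin{equation}\label{gap}
\E\{\E(N|\cG)-\E(N|\cF)\}^2=\E\Var\Big(\sum_id_i\varepsilon_i\Big|\cF\Big).
\end{equation}
Call a maximal block $R$ of consecutive indices with $\chi_i=1$ a run. Since $M_l$ has rank one when $\chi_l=0$, the polynomial $Z_n^*$ factorizes over the runs. The vectors $(\varepsilon_i)_{i\in R}$ are therefore independent given $\cF$.

Let $k_R=\sum_{i\in R}\varepsilon_i$. If $R$ contains neither $1$ nor $n$, the velocities at its two ends are observed. This determines the parity of $\sum_{i\in R}N_i$, and hence the parity $u_R\in\{0,1\}$ of $k_R$. For a run containing $1$ or $n$ put $u_R=0$. As $u_R$ is $\cF$-measurable, \eqref{gap} is at most
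$$\E\sum_R\Big(\sum_{i\in R}d_i\varepsilon_i-u_R\Big)^2.$$
The square vanishes if $k_R=0$. If $k_R\ge2$, it is at most $k_R^2\le4\binom{k_R}2$. If $k_R=1$ and $\varepsilon_i=1$, it is at most $(1-d_i)^2\le\theta_i^4$ for an interior run, by \eqref{small}, and at most $1$ otherwise. Using independence, $P(\varepsilon_i=1)\le\theta_i^2/2$ and $P(\chi_l=1)\le\theta_*$, we find that \eqref{gap} is at most
$$
\sum_{i<j}\theta_i^2\theta_j^2\theta_*^{j-i-1}+\sum_i\theta_i^6+\sum_{l\ge0}\theta_*^{l+2}\le C\Big(\sum_i\theta_i^4+\theta_*^2\Big).
$$
This proves \eqref{L2b}.

We next replace $\E(N|\cO)$ by $T\check\lambda$. Let $\kappa=\kappa_2$ if $\cO=\cA$ and $\kappa=\kappa_3$ if $\cO=\cF$. Here $m\sim\lambda T\to\infty$ and $\kappa=o(m)$. On $\{n^+>0\}$, \eqref{score} and the likelihood equation give
\begin{equation}\label{plug}
T\check\lambda-\E_\lambda(N|\cO)=\int_\lambda^{\check\lambda}\Var_u(N|\cO)\frac{{\rm d}u}u .
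\end{equation}
Applying \eqref{L2a} or \eqref{L2b} with $u$ in place of $\lambda$, we get $\E_u\Var_u(N|\cO)\le C(1+\kappa)$ for $u\le2\lambda$ and large $n$.

Fix $\epsilon>0$. By Theorem \ref{th:BE}(ii) there are constants $B,B'$ such that, for large $n$, the following event has probability at least $1-\epsilon$: the estimator $\check\lambda$ lies in $U=\{u:|u/\lambda-1|\le B/\sqrt m\}$, and $L(\lambda)\le B'L(u)$ for all $u\in U$. By a change of measure on $\cO$, the expected modulus of \eqref{plug} on this event is at most
$$
B'\int_U\E_u\Var_u(N|\cO)\frac{{\rm d}u}u\le CBB'\frac{1+\kappa}{\sqrt m}=o(1+\sqrt\kappa).
$$
Together with \eqref{L2a} and \eqref{L2b}, this proves \eqref{exp2} and \eqref{exp3}.

\medskip
(iii) Let $\theta=\lambda T/n$ and $\tau=J/(\lambda T)$. By \eqref{conc}, $\tau\le\min(1,2/\theta)$. Also
$$1-\tau=\frac{\E\Var(N|\cO)}{n\theta}\ge\frac{\E\Var(N_1|\cG)}\theta,$$
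and the right side is a positive continuous function of $\theta$. Since $\theta$ is bounded away from zero, these two bounds show that $1-\tau$ is bounded away from zero.

Put $W=S-\tau(N-\lambda T)$. From $\Cov(S,N)=J$ we get $\Var W=J(1-\tau)$, which is of exact order $m$. Lemma \ref{lem:stein} applies to $W$ after $\tau|N_j-\theta|$ is added to $\zeta_j$, because the second and fourth moments of this term, $\tau^2\theta$ and $\tau^4(\theta+3\theta^2)$, are at most $Cm_j$. Hence $W/\sqrt{J(1-\tau)}\stackrel d\to\mathcal N(0,1)$. By Theorem \ref{th:BE}(ii),
$$
\check\lambda-\frac NT=\frac{\lambda W}J+o_P\Big(\frac\lambda{\sqrt J}\Big),
$$
and $\lambda^2(1-\tau)/J=\lambda^2/J-\lambda/T$.
\hfill$\square$

\medskip
In case (ii), $n_k$ is a sum of independent indicators with uniformly small means. It has a Poisson limit if $\kappa_k$ converges to a finite value, and it is asymptotically normal if $\kappa_k\to\infty$. For equal steps $\Delta\to0$ we have $\kappa_2\sim\lambda^2T\Delta/2$ and $\kappa_3\sim\lambda^3T\Delta^2/6$, so that
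\begin{align*}
\sqrt{T/\Delta}\,\big(\hat\lambda_n-N/T\big)&\stackrel d\to\mathcal N(0,\lambda^2/2)&&\text{if }T\Delta\to\infty,\\
(\sqrt T/\Delta)\big(\lambda_n^*-N/T\big)&\stackrel d\to\mathcal N(0,2\lambda^3/3)&&\text{if }T\Delta^2\to\infty .
\end{align*}
The last theorem shows that the leading term in \eqref{exp3} is asymptotically independent of the data, so that no correction of $\lambda_n^*$ can remove it. We say that statistics $U_n=U_n(X_1,\dots,X_n)$ \emph{recover} $N$ if $P(U_n=N)\to1$.

\begin{theorem}\label{th:opt}
Let $T\to\infty$ and $\Delta_*\to0$.
\begin{itemize}
\item[(i)] The total variation distance between $(X_1,\dots,X_n,n_3)$ and $(X_1,\dots,X_n,\Pi)$ tends to zero, where $\Pi$ is Poisson with mean $\kappa_3$ and independent of the positions.
\item[(ii)] Some sequence of statistics recovers $N$ if and only if $\sum\Delta_i^3\to0$. In that case the integer nearest to $T\lambda_n^*$ recovers $N$.
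\item[(iii)] The integer nearest to $T\hat\lambda_n$ recovers $N$ if and only if $\sum\Delta_i^2\to0$.
\end{itemize}
\end{theorem}
\textbf{Proof.} (i) Given $\cG$, the variable $n_3$ is a sum of independent indicators with the means $b_i$ of \eqref{bi}. Its conditional law is within $\max b_i\le\theta_*^2/4$, in total variation, of the Poisson law with mean $b=\sum b_i$ (Barbour and Hall, 1984, Theorem 1). The Poisson laws with means $b$ and $\kappa_3$ have Hellinger affinity $\exp\{-(\sqrt b-\sqrt{\kappa_3})^2/2\}$. Their distance is therefore at most $|\sqrt b-\sqrt{\kappa_3}|\le|b-\kappa_3|/\sqrt{\kappa_3}$. This tends to zero in mean, because $\E b=\kappa_3$ and $\Var b\le\sum\theta_i^5=o(\kappa_3)$. Since $\cF\subset\cG$, the claim follows.

(ii), (iii) Note that $\kappa_k\sim\lambda^k\sum\Delta_i^k/k!$. Sufficiency is immediate from \eqref{exp3} and \eqref{exp2}. For necessity we use that, for each $c>0$ and $\Pi_\kappa$ Poisson with mean $\kappa$,
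\begin{equation}\label{anti}
\sup_{\kappa\ge c}\ \sup_{y\in\mathbb R}P(|\Pi_\kappa-y|\le1+\sqrt\kappa)<1 .
\end{equation}
This follows from the central limit theorem for large $\kappa$, and from the unbounded support of $\Pi_\kappa$ for $\kappa$ in a compact set.

Suppose that $U_n$ recovers $N$. By \eqref{exp3}, with probability tending to one, $n_3$ lies within $1+\sqrt{\kappa_3}$ of the $\cF$-measurable variable $\kappa_3+(U_n-T\lambda_n^*)/2$. By (i) and \eqref{anti}, this forces $\kappa_3\to0$.

Suppose finally that $P(|N-T\hat\lambda_n|\le1/2)\to1$. Then \eqref{exp2} gives $P(|n_2-\kappa_2|\le1+\sqrt{\kappa_2})\to1$. By the Barbour--Hall bound, the law of $n_2$ is within $\theta_*^2/2$ of that of $\Pi_{\kappa_2}$. So \eqref{anti} forces $\kappa_2\to0$.
\hfill$\square$

\section{Conclusions}
The estimator of De Gregorio and Iacus is valid well beyond the scheme for which it was proposed. It is consistent whenever any estimator is, and it never loses more than $17.2\%$ of the information. The exact likelihood needs only a product of $2\times2$ matrices and is also log-concave. Its maximizer is efficient on all grids with $m\to\infty$. Under equidistant high frequency sampling it recovers $N(T)$ as soon as $T\Delta^2\to0$, instead of $T\Delta\to0$, and this condition is the best possible.

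We do not claim that the constant $2\sqrt2-2$ is sharp, and Theorem \ref{th:main}(iii) has been proved for equal steps only. The proofs use the symmetry between the two directions of motion, so the case of two different switching rates is left for future work.

\end{document}
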